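# A nearly linear width lower bound for Deep Kernel Shaping with shared Haar-orthogonal weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Kernel Shaping (DKS) controls a deep network through an infinite-width approximation of its initialization-time kernel. Its authors left open how much width this approximation needs, and whether it survives the weight sharing of recurrent networks. We study a network of width $n$ that applies one Haar-distributed orthogonal matrix $D$ times, with a smooth activation function such as tanh or softplus transformed by DKS. We prove that, for large $n$, the approximation can hold at all $D$ layers with high probability only if $n\ge D^{1-o(1)}$.

More precisely, let $n\to\infty$ with $D\ge n^{1+\delta}$. For one sign of the determinant, the squared norm of a random input, which is predicted to stay constant, grows by any prescribed factor at a depth of order $\sqrt{nD}\log n$. For the other sign it is stable for polynomially longer, but still no fixed width works for all depths. In the opposite direction, $n\gg D^2$ suffices as $D\to\infty$, and with independent orthogonal weights any growing width does.

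## 1. Introduction

Deep Kernel Shaping (Martens et al., 2021) makes very deep networks trainable without skip connections or normalization layers. It scales and shifts each activation function until the network's Q and C maps have a prescribed shape. These maps predict how norms and cosine similarities evolve at initialization. They are infinite-width objects, so the method depends on the accuracy of a kernel approximation.

That paper closes with two questions about this approximation. The error bound it relies on (Daniely et al., 2016) asks for a width exponential in the depth, and its authors conjecture that DKS networks need far less. They also suggest that DKS might extend to recurrent networks, which reuse one weight matrix and so fall outside their theory.

With orthogonal weights, both hopes look well founded. A linear orthogonal network has no kernel error at any width, whether or not its weights are shared. This sets it apart from the Gaussian recurrences studied by Seleznova (2026). Moreover, DKS makes each layer nearly linear. One might therefore expect a shared orthogonal matrix to work at a width that does not depend on depth.

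We show that this is false, and that the width must be nearly linear in the depth. The obstruction comes from a single eigenvalue. Half of all orthogonal matrices fix a vector, and the small quadratic term that DKS leaves in the activation function couples this vector to every other mode of the matrix. The coupling is invisible at infinite width. At finite width it is exponentially unstable.

The result concerns the activation functions that DKS actually produces from tanh, the logistic sigmoid and softplus, and the orthogonal distribution that it prescribes. We determine the depth at which the approximation breaks, up to a constant factor. This is an intermediate depth, so what we rule out is a guarantee that covers every layer. That is the relevant notion here, since DKS imposes its conditions on every subnetwork, and a recurrent network exposes every hidden state.

We also show that nearly quadratic width, $n\gg D^2$, is enough. The required width is thus polynomial in the depth, with an exponent between 1 and 2.

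## 2. Outline

Part I defines the networks and activation functions. Part II states the lower bound, examines what happens when the responsible eigenvalue is removed, and gives sufficient widths. Part III discusses earlier work and limitations. All proofs are in Part IV.

# Part I. Theoretical preliminaries

## 3. Networks with shared weights and their kernel error

Let $W$ be Haar distributed on $O(n)$. This is the square case of the "SUO" distribution of Martens et al. (2021). For an input $x\in\mathbb R^n$ with $|x|^2=n$, the ***shared-weight network*** computes

$$x_0=x,\qquad u_l=Wx_l,\qquad x_{l+1}=\phi(u_l),$$

up to depth $D$, with $\phi$ applied element-wise. Its ***q values*** are $q_l=|x_l|^2/n$.

Let $g,g'$ be standard Gaussians with correlation $c$. The local Q and C maps of $\phi$ are $\mathcal Q(q)=\mathbb E\,\phi(\sqrt q\,g)^2$ and $\mathcal C(c)=\mathbb E\,\phi(g)\phi(g')/\mathcal Q(1)$. Given a global slope bound $\zeta>1$, which we keep fixed, DKS enforces

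$$\mathcal Q(1)=1,\qquad \mathcal Q'(1)=1,\qquad \mathcal C(0)=0,\qquad \mathcal C'(1)=\zeta^{1/D}. \tag{1}$$

For two inputs, let $\Sigma_l$ be the $2\times2$ Gram matrix of $x_l/\sqrt n$ and $x_l'/\sqrt n$. The kernel approximation predicts ones on its diagonal, and the $l$-fold iterate $\mathcal C^l(\langle x,x'\rangle/n)$ off the diagonal. The ***kernel error*** $\mathrm{Err}(x,x')$ is the largest difference between an entry of $\Sigma_l$ and its prediction, over all $l\le D$.

## 4. Shaped activation functions

We call a family $\phi=\phi_D$, defined for all large $D$, ***shaped*** if it satisfies (1) and has the form

$$\phi(u)=u+\varepsilon(u^2-1)+\rho(u),\qquad \varepsilon^2D\to\tfrac12\log\zeta,$$

where, for a constant $C$ and all $u$,

$$|\rho(u)|\le C\varepsilon^2(1+|u|^3),\quad |\rho'(u)|\le C\varepsilon^2(1+u^2),\quad \big|\rho(u)+\tfrac13\varepsilon^2u^3\big|\le C|\varepsilon|^3(1+u^4). \tag{2}$$

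DKS produces such families from the usual smooth activation functions.

**Proposition 1.** *Let $\sigma$ be smooth, with bounded derivatives of every positive order. Let $\beta_*$ be a simple zero of $(\sigma'')^2+2\sigma'\sigma'''$ at which $\sigma'>0$ and $\sigma''\ne0$. Then for all large $D$, the conditions (1) have a solution $\phi(u)=\gamma\,\sigma(\alpha u+\beta)+\gamma'$ with $\alpha\to0$ and $\beta\to\beta_*$, and these solutions form a shaped family.*

**Remark.** For tanh, $\beta_*=\pm\operatorname{artanh}\frac12\approx\pm0.549$. For softplus, $\beta_*=\log\frac32\approx0.405$. Martens et al. (2021) report $\beta=-0.560$ and $\beta=0.408$ at depth 100. The logistic sigmoid is an affine reparameterization of tanh.

For any shaped family we have, uniformly in $c$,

$$\mathcal C(c)=c+2\varepsilon^2(c^2-c)+O(|\varepsilon|^3),\qquad \mathcal C^D(c)\to\frac{c}{c+(1-c)\zeta}. \tag{3}$$

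Proposition 1 and (3) are proved in Appendix A.

# Part II. How much width does weight sharing require?

## 5. The lower bound

### 5.1 Statement

Almost surely, $W$ has the eigenvalue 1 exactly when $\det W=(-1)^{n+1}$. This has probability $1/2$. In that case let $v$ be a unit eigenvector, and put

$$\nu=\sum_i v(i),\qquad \ell_*=\sqrt{\frac{nD}{8(1+\nu^2)\log\zeta}}\;\log n .$$

The variable $\nu$ is asymptotically standard Gaussian up to sign, so $\ell_*$ has order $\sqrt{nD}\log n$.

**Theorem 2.** *Fix a shaped family, $\delta>0$ and $K>1$, and let $c=\min(\delta,1)/30$. Let $n\to\infty$ with $D\ge n^{1+\delta}$. Let $x$ be uniform on the sphere of radius $\sqrt n$ and independent of $W$. Conditionally on $W$ having the eigenvalue 1, the following hold with probability tending to one.*

*(a) $q_l=1+o(1)$ for all $l\le c\,\ell_*$.*

*(b) At some depth $l\le(1+o(1))\ell_*$ we have $q_l\ge K$, and $\langle x_l,v\rangle^2/|x_l|^2$ is within $1/K$ of $1/3$.*

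*(c) At some depth $l\le(1+o(1))\ell_*$, the images of $x$ and $-x$ have cosine similarity at least $-5/6$. The C map predicts $-1+o(1)$ there.*

**Remark.** Since $\ell_*=o(D)$, the failure occurs within a vanishing fraction of the network. It affects geometry as well as scale. By (b), about a third of the squared norm moves into one direction that does not depend on the input.

The sequence $D(n)$ in Theorem 2 is arbitrary, so averaging over $x$ gives the following.

**Corollary 3.** *For every shaped family, $\delta>0$ and $K>1$ there is an $n_0$ with this property. Whenever $n\ge n_0$ and $D\ge n^{1+\delta}$, some deterministic input satisfies $\mathbb P(\mathrm{Err}(x,x)\ge K)\ge\frac12-\delta$.*

### 5.2 Where does the instability come from?

This subsection is informal. Each layer adds a term of size $\varepsilon\asymp D^{-1/2}$, and DKS relies on these terms cancelling like the steps of a random walk. With a shared matrix, the state is a superposition of oscillating modes, which the quadratic term multiplies in pairs.

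A mode times its conjugate does not oscillate, so it pushes steadily on $v$. In turn, $v$ times a mode oscillates at that mode's own frequency, so it pushes steadily on the mode.

Write the normalized state, in the frame that rotates with $W$, as $zv+w$ with $w\perp v$. In the slow time $|\varepsilon|l/\sqrt n$, the steady terms give

$$\dot z=\langle w,Aw\rangle+\lambda z^2-\nu,\qquad \dot w=2zAw .$$

Here $\lambda$ is of order one, and $A$ is a symmetric matrix whose spectrum is approximately $\mathcal N(\nu,1)$. The condition $\mathcal C(0)=0$ places a random input near an equilibrium of this system. However, the equilibrium is a saddle, with growth rate $2\sqrt{1+\nu^2}$.

The difficulty is to justify this picture for more than $n$ layers, by which time the trajectory depends on all of $W$. We use estimates that hold for all states at once (Lemma 8), which remove any need for independence between the state and the weights.

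## 6. Can the eigenvalue simply be removed?

One can avoid the eigenvalue 1 by fixing the sign of the determinant. This helps, but it does not make the required width independent of depth.

**Theorem 4.** *Fix a shaped family.*

*(a) In the setting of Theorem 2, condition on $W$ not having the eigenvalue 1. Then with probability tending to one, $q_l=1+o(1)$ for all $l\le n^{c}\sqrt{nD}$.*

*(b) Fix $n$. For almost every $W$ without the eigenvalue 1, and every input $x$,*

$$\liminf_{D\to\infty}\mathrm{Err}(x,-x)\ge\frac{\zeta-1}{2\zeta-1}.$$

## 7. Sufficient widths

**Theorem 5.** *Fix a shaped family and let $D\to\infty$. For any deterministic inputs $x,x'$, we have $\mathrm{Err}(x,x')\to0$ in probability in each of the following cases.*

*(a) The weights are shared and $n/D^2\to\infty$.*

*(b) Each layer has its own independent Haar matrix, and $n\to\infty$ at any rate.*

Part (b) is included for comparison. It shows that the cost in Theorem 2 is due to weight sharing.

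# Part III. Related work and conclusions

## 8. Review of related work

**Independent weights.** Daniely et al. (2016) bound the kernel error for Gaussian weights, and Martens (2021) treats one orthogonal layer. Li et al. (2022) show that shaped Gaussian networks have a random limiting kernel when depth is proportional to width, and that this kernel can explode. For orthogonal weights, Day et al. (2023), Guillen and Gerken (2026) and Combette et al. (2026) find that finite-width fluctuations need not accumulate with depth. Theorem 5(b) is the behavior that their work leads one to expect.

**Shared weights.** At fixed depth and infinite width, sharing does not change the equal-depth kernel (Yang, 2019; Alemohammad et al., 2021). The closest finite-width results are those of Bar et al. (2025) and Seleznova (2026), who show that linear Gaussian recurrences leave the infinite-width regime after about $\sqrt n$ steps. Seleznova lists the nonlinear case as open. Their mechanism is the growth of powers of the weight matrix, which orthogonality eliminates. We know of no earlier width lower bound for shaped networks with shared orthogonal weights.

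**Techniques.** Instability through three-wave resonance is classical (Hasselmann, 1967), as is averaging (Sanders et al., 2007). Dubach et al. (2023) study a cubic wave equation whose linear part is a random matrix, on time scales shorter than the dimension. Our norm in Appendix C is a simple relative of the spaces of Bourgain (1993), which they also use. Reducing norm bounds to vectors with entries of comparable size is a standard device, going back at least to Friedman, Kahn and Szemerédi (1989).

## 9. Conclusions

For the smooth activation functions considered here, the kernel approximation behind DKS does extend to a shared Haar matrix, and polynomial width is enough. But no such extension can cover every layer at a width below $D^{1-o(1)}$, although independent orthogonal layers need no width growth tied to depth. The cause is a resonance that the Q and C maps cannot detect. When weights are shared, the sign of the determinant is therefore a meaningful initialization choice.

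## 10. Limitations and future directions

- We have not closed the gap between $D^{1-o(1)}$ and $D^2$. We conjecture that the lower bound is the truth.
- Theorem 2 does not describe the trajectory after the breakdown. In particular, it says nothing about layer $D$ by itself.
- Without the eigenvalue 1, our lower bound is only qualitative.
- We treat initialization only, with the input supplied at the first step. Non-smooth activation functions such as RELU are not covered.

# Part IV. Appendix

## A. Mathematical details for Section 4

The function $(\sigma(\alpha u+\beta)-\sigma(\beta))/(\alpha\sigma'(\beta))$ is smooth in $(\alpha,\beta)$, including at $\alpha=0$. Center and normalize it under the standard Gaussian, so that $\mathcal C(0)=0$ and $\mathcal Q(1)=1$. Put $\varepsilon=\alpha\sigma''(\beta)/(2\sigma'(\beta))$ and $\varepsilon_3=\alpha^2\sigma'''(\beta)/(6\sigma'(\beta))$. Taylor's theorem gives

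$$\phi(u)=(1-\varepsilon^2)u+\varepsilon(u^2-1)+\varepsilon_3(u^3-3u)+O\big(|\alpha|^3(1+u^4)\big).$$

The expansion one order lower gives the first two bounds in (2). Gaussian integration yields

$$\mathcal Q'(1)=1+2\varepsilon^2+6\varepsilon_3+O(|\alpha|^3),\qquad \mathcal C'(1)=1+2\varepsilon^2+O(|\alpha|^3).$$

Thus $(\mathcal Q'(1)-1)/\alpha^2$ is smooth, and at $\alpha=0$ it equals $((\sigma'')^2+2\sigma'\sigma''')/(2(\sigma')^2)$. The implicit function theorem gives a curve $\beta(\alpha)$ through $\beta_*$ on which $\mathcal Q'(1)=1$. On this curve $\varepsilon_3=-\varepsilon^2/3+O(|\alpha|^3)$, which gives the last bound in (2).

For large $D$, the intermediate value theorem provides a small $\alpha>0$ with $\mathcal C'(1)=\zeta^{1/D}$, and then $\varepsilon^2D\to\frac12\log\zeta$. This proves Proposition 1.

For any shaped family, put $X=1+|u|+|u'|$. By (2),

$$\phi(u)\phi(u')=uu'+\varepsilon P_1+\varepsilon^2P_2+O(|\varepsilon|^3X^5+\varepsilon^4X^6), \tag{4}$$

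where

$$P_1=u(u'^2-1)+u'(u^2-1),\qquad P_2=(u^2-1)(u'^2-1)-\tfrac13(uu'^3+u^3u').$$

For centered Gaussians with variances $q,q'$ and covariance $m$,

$$\mathbb EP_1=0,\qquad \mathbb EP_2=(q-1)(q'-1)+2m^2-m(q+q'). \tag{5}$$

Taking $q=q'=1$ gives the first part of (3). The second follows because iterating $\mathcal C$ is an Euler scheme for $\dot c=(c^2-c)\log\zeta$ on $[0,1]$.

## B. Estimates for a Haar matrix

### B.1 Conventions and quoted results

Put $a=\min(\delta,1)/5$. We write "w.h.p." for "with probability tending to one". We write $X\lesssim Y$ when $X\le n^{o(1)}Y$ with a deterministic factor. From here on, $C$ and $c$ denote generic positive constants. The norm of a multilinear map is its supremum over unit vectors, and $\circ$ is the element-wise product.

By conjugation invariance we may write $W=O\Theta O^\top$, with $O$ Haar and independent of $\Theta$. The matrix $\Theta$ is block diagonal. Its blocks are planar rotations, together with at most one entry $1$ and at most one entry $-1$.

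This gives orthonormal eigenvectors $v_j$, of the form $(o\pm\mathrm io')/\sqrt2$ or $o$ for columns $o,o'$ of $O$. We write $Wv_j=e^{\mathrm i\theta_j}v_j$ and $v_{\bar j}=\overline{v_j}$. If the eigenvalue 1 is present it has index 0, so that $v=v_0$. For an angle, $|\theta|$ is the distance to $2\pi\mathbb Z$.

We use three standard results.

- **(F1)** (Meckes, 2019, Chapter 3.) Given $\det W$, the eigenangles in $(0,\pi)$ form a determinantal process with a positive semidefinite kernel whose diagonal is at most $n$. By Hadamard's inequality, its $k$-point correlation function is at most $n^k$.
- **(F2)** (Meckes, 2019, Chapter 5.) An $L$-Lipschitz function $F$ on a component of $O(N)$, $N\ge3$, with the Frobenius metric, satisfies $\mathbb P(|F-\mathbb EF|\ge Lu)\le2e^{-cNu^2}$. The same holds on the unit sphere of $\mathbb R^N$.
- **(F3)** (Tropp, 2012.) For fixed $n\times n$ matrices $M_k$ and independent random signs, $\mathbb P(\|\sum_k\pm M_k\|\ge u)\le2ne^{-u^2/(2\varsigma^2)}$, where $\varsigma^2=\max(\|\sum M_kM_k^*\|,\|\sum M_k^*M_k\|)$.

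### B.2 Eigenvalues and eigenvectors

**Lemma 6.** *The following hold w.h.p.*

*(i) Every arc of length $1/n$ contains at most $\log n$ eigenangles.*

*(ii) Every arc of length $n^{-1-a/2}$ contains at most $C(a)$ eigenangles.*

*(iii) Every nonzero eigenangle has $|\theta_j|\ge1/(n\log n)$.*

*(iv) For every arc $I$ of length $n^{-1-a}$, the number of pairs with $k\ne\bar j$ and $\theta_j+\theta_k\in I$ is $\lesssim n^{1-a}$.*

*(v) $|\theta_j+\theta_k+\theta_m|=0$ only if one of the indices is $0$ and the other two are conjugate.*

*Proof.* By (F1), an interval of length $L$ in $(0,\pi)$ contains at least $k$ eigenangles with probability at most $(nL)^k/k!$. This gives (iii), and union bounds give (i) and (ii). Part (v) holds almost surely, because the eigenangles in $(0,\pi)$ have a joint density.

For (iv), join two distinct eigenangles in $(0,\pi)$ if one of their four signed sums lies in $I$. By (i), this graph has degrees $O(\log n)$. By (F1), the expected number of matchings with $k$ edges is at most $(Cn^2|I|)^k/k!$. This is at most $e^{-k}$ when $k$ is a large multiple of $n^{1-a}$. If there is no such matching, the graph has $O(k\log n)$ edges. A union bound over a cover by $O(n^2)$ arcs makes this uniform in $I$. Pairs with $j=k$, or involving a real eigenvalue, number $O(\log n)$ by (i). ∎

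Let $d_t(\theta)=t^{-1}\sum_{l<t}e^{\mathrm il\theta}$, so that $|d_t(\theta)|\le\min(1,\pi/(t|\theta|))$. By (i),

$$\sup_\mu\sum_j|d_t(\mu+\theta_j)|\le C\log^2n\qquad(t\ge n). \tag{6}$$

Bounding the row sums of its Gram matrix by (6), we find that

$$\text{the matrix }(e^{\mathrm il\theta_j})_{l<n,\,j}\text{ has norm }\lesssim\sqrt n. \tag{7}$$

Define $g_{jkm}=n\sum_iv_j(i)v_k(i)v_m(i)$, and $\lambda=g_{000}$.

**Lemma 7.** *W.h.p., all $|g_{jkm}|$ and $|\langle\mathbf 1,v_j\rangle|$ are at most $C\sqrt{\log n}$. Also $\mathbb E\nu^2=1$ and $\mathbb E\lambda^2\le15$.*

*Proof.* It suffices to treat columns of $O$. Each satisfies $\mathbb E\|o\|_6^6\le15/n^2$. By (F2), w.h.p. all of them have $\|o\|_6\le Cn^{-1/3}$, and hence $\|o\|_4\le Cn^{-1/4}$.

If three columns are not all equal, one of them, say $o$, occurs exactly once. Given the others, it is uniform on a sphere in at least $n-2$ dimensions. So $n\langle o,o'\circ o''\rangle$ is sub-Gaussian with variance proxy $Cn|o'\circ o''|^2=O(1)$.

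If the columns are equal, condition on the absolute values of the entries. The signs are independent, and $n\sum_io(i)^3$ is sub-Gaussian with variance proxy $n^2\|o\|_6^6=O(1)$. This also bounds $\mathbb E\lambda^2$.

Finally, $\langle\mathbf 1,o\rangle$ is sub-Gaussian with variance one. A union bound completes the proof. ∎

### B.3 Two estimates that hold for all states

Let $\Gamma=\{\pi k/n:0\le k<2n\}$. For vectors in $\mathbb C^n$, define

$$\|y\|_{\rm st}=\Big(\sum_{l<n}\|W^ly\|_4^4\Big)^{1/4},\qquad T^\mu(y,y',y'')=\sum_{l<n}e^{\mathrm il\mu}\sum_i(W^ly)_i(W^ly')_i(W^ly'')_i .$$

**Lemma 8.** *W.h.p., $\|y\|_{\rm st}\lesssim|y|$ for all $y$, and $\|T^\mu\|\lesssim1$ for all $\mu\in\Gamma$.*

*Proof.* Condition on a $\Theta$ satisfying Lemma 6, and use coordinates $y=\sum_jy_jv_j$. Call a coordinate vector ***flat of order*** $N$ if it has at most $N$ nonzero entries, each in $\{\pm1,\pm\mathrm i\}/\sqrt N$. There are at most $(5n)^N$ such vectors.

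Sort the entries of a unit vector by size, group them dyadically, and separate real and imaginary parts. This writes the vector as a sum of $O(\log n)$ convex combinations of flat vectors, without enlarging its support. So it suffices to consider flat vectors.

*The first estimate.* Fix flat coordinates of order $N$. For any $\xi\in\mathbb C^n$, the sequence $\sum_jy_j\xi_je^{\mathrm il\theta_j}$ is bounded by $|\xi|$. By (7), its sum of squared moduli is $\lesssim(n/N)|\xi|^2$. Its sum of fourth powers is therefore $\lesssim(n/N)|\xi|^4$.

Apply this to each row $\xi=(v_j(i))_j$. It shows that $\|y\|_{\rm st}$ is a seminorm in $O$ with Lipschitz constant $\lesssim(n/N)^{1/4}$. Each $(W^ly)_i$ has fourth moment at most $3/n^2$, so $\mathbb E\|y\|_{\rm st}^4\le3$.

Now use (F2) with $u=C\sqrt{N\log n/n}$. It gives $\|y\|_{\rm st}\lesssim1$ except with probability $n^{-10N}$. A union bound proves the first estimate. Call the resulting event $\mathcal E$.

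*The second estimate.* In coordinates,

$$T^\mu(y,y',y'')=\sum_{j,k,m}y_jy'_ky''_m\,g_{jkm}\,d_n(\mu+\theta_j+\theta_k+\theta_m).$$

Consider the terms in which two indices belong to the same block of $\Theta$. Sum over the third index using (6) and Lemma 7, and then apply Cauchy–Schwarz. These terms contribute $\lesssim|y||y'||y''|$.

For the other terms, give each block one of three colors, independently and uniformly, and let $\Pi_1,\Pi_2,\Pi_3$ be the projections onto the colors. The sum of these terms is 27 times the average of $T^\mu(\Pi_1y,\Pi_2y',\Pi_3y'')$ over colorings. Since $\|T^\mu\|\le n$ always, we may discard the exponentially unlikely colorings in which some color has fewer than $n/10$ indices.

Fix any other coloring, and flat vectors $y,y',y''$ supported on the three colors. By symmetry, suppose that $y$ has the largest order $N$. Then

$$T^\mu(y,y',y'')=\sum_jy_j\,v_j^\top h_j,\qquad h_j=\sum_{l<n}e^{\mathrm il(\mu+\theta_j)}\,W^ly'\circ W^ly'' .$$

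Multiply the columns of the first color on the right by an independent Haar matrix $U$. This changes neither the law of $O$ nor the vectors $h_j$. The displayed sum is linear in $U$, and has mean zero on each component. By (7), its Lipschitz constant is at most

$$N^{-1/2}\Big(\sum_j|h_j|^2\Big)^{1/2}\lesssim\sqrt{n/N}\,\|y'\|_{\rm st}\|y''\|_{\rm st}.$$

So by (F2), $|T^\mu(y,y',y'')|\lesssim\|y'\|_{\rm st}\|y''\|_{\rm st}$ except with probability $n^{-20N}$.

Take a union bound over flat triples and $\mu\in\Gamma$. For each coloring, the maximum over $\mu$ of the norm of the colored form, multiplied by $\mathbf 1_{\mathcal E}$, then has expectation $\lesssim1$. Averaging over colorings and applying Markov's inequality finishes the proof. ∎

## C. Averaging the network over many layers

We may assume $\varepsilon>0$, since replacing $\phi(u)$ by $-\phi(-u)$ and $x$ by $-x$ negates the trajectory. Assume $D\ge n^{1+\delta}$, and put

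$$h=\varepsilon\sqrt n\le n^{-2a},\qquad J=\lceil n^{-a}/h\rceil,\qquad t=Jn,\qquad H=hJ .$$

Then $t\ge n^{1+a}$ and $n^{-a}\le H\le2n^{-a}$. A ***stage*** consists of $t$ consecutive layers.

### C.1 The map computed by one stage

Let $\Phi_l(y)=W^{-l}u_l/\sqrt n$ for the trajectory with $u_0=\sqrt n\,y$. Define

$$B_t(y,y')=\frac nt\sum_{l<t}W^{-l}(W^ly\circ W^ly'),\qquad b_t=\frac1t\sum_{l<t}W^{-l}\mathbf 1 .$$

**Lemma 9.** *Fix $R_0$. W.h.p., $\|B_t\|\lesssim1$, and on the ball $|y|\le R_0$,*

$$\Phi_t(y)=y+H\big(B_t(y,y)-b_t\big)+\mathrm{Rem}(y),$$

*where the size and Lipschitz constant of $\mathrm{Rem}$ are $\lesssim H^2$. Moreover, $|\Phi_l(y)-y|\lesssim H$ for all $l\le t$.*

*Proof.* We first treat $n$ layers. The sequence $Y_l=\Phi_l(y)$ solves $Y=y+\mathcal SF(Y)$, where $(\mathcal Sf)_l=\sum_{k<l}f_k$ and

$$F(Y)_l=hW^{-l}\big(W^lY_l\circ W^lY_l-\mathbf 1/n\big)+n^{-1/2}W^{-l}\rho(\sqrt n\,W^lY_l).$$

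Let $\|Y\|_X$ be the least value of $\sum_{\mu\in\Gamma}|\hat Y_\mu|$ over all representations $Y_l=\sum_{\mu\in\Gamma}e^{\mathrm il\mu}\hat Y_\mu$ on $0\le l\le n$. This dominates $\max_l|Y_l|$. Let $\|f\|_*=\max_{\mu\in\Gamma}|\sum_{l<n}e^{-\mathrm il\mu}f_l|$.

Extend $f$ by zero to $\mathbb Z_{2n}$. On $0\le l\le n$, the sequence $\mathcal Sf$ is the cyclic convolution of $f$ with the indicator of $[1,n]$. The Fourier coefficients of this indicator have absolute sum $O(\log n)$. Hence $\|\mathcal Sf\|_X\le C\log n\,\|f\|_*$.

We now bound the three terms of $F$.

- Expanding $Y$ and $Y'$ and using the bound on $T^\mu$ gives $\|(W^{-l}(W^lY_l\circ W^lY'_l))_l\|_*\lesssim\|Y\|_X\|Y'\|_X$. In particular, $\|B_n\|\lesssim1$.
- Lemma 7 and (6) give $\|(W^{-l}\mathbf 1/n)_l\|_*\lesssim1$.
- The $n\times n$ array $V=((W^lY_l)_i)$ has $\|V\|_4\lesssim\|Y\|_X$ by Lemma 8. By duality, the same lemma bounds $\|(W^{-l}f_l)_l\|_*$ by $n^{o(1)}$ times the $\ell^{4/3}$ norm of the array $f$. By (2), the entries of $n^{-1/2}\rho(\sqrt nV)$ are at most $Ch^2(n^{-3/2}+|V|^3)$. Their differences for two arrays are at most $Ch^2(n^{-1}+V^2+V'^2)|V-V'|$. By Hölder's inequality, the $\rho$ term has size and Lipschitz constant $\lesssim h^2$ on bounded subsets of $X$.

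So $\mathcal SF$ has size and Lipschitz constant $\lesssim h$ on bounded sets. By the contraction principle, $Y-y$ has size and Lipschitz constant $\lesssim h$ as a function of $y$, in the norm of $X$. Substituting this into the bilinear term gives

$$\Phi_n(y)=y+h\big(B_n(y,y)-b_n\big)+\text{a remainder},$$

where the remainder has size and Lipschitz constant $\lesssim h^2$.

Finally, $\Phi_t$ is the composition of the $J$ maps $W^{-kn}\Phi_nW^{kn}$ for $k<J$. Every partial composition differs from the identity by a map of size and Lipschitz constant $\lesssim H$. Replacing the argument of each quadratic term by $y$ therefore costs $\lesssim H^2$ in total, in both size and Lipschitz constant. The averages of the conjugates of $B_n$ and $b_n$ are $B_t$ and $b_t$. ∎

### C.2 Resonant and non-resonant terms

Define a real symmetric matrix $A$ by $Av=0$ and $Av_j=\lambda_jv_j$ for $j\ne0$, where $\lambda_j=g_{0j\bar j}$. By Lemma 7, $\|A\|\le C\sqrt{\log n}$.

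As a trilinear form, $B_t$ has coefficients $g_{jkm}d_t(\theta_j+\theta_k+\theta_m)$. By Lemma 6(v), its terms of frequency zero add up to

$$\bar B(y,y')=\langle y,v\rangle Ay'+\langle y',v\rangle Ay+\big(\langle y,Ay'\rangle+\lambda\langle y,v\rangle\langle y',v\rangle\big)v .$$

If the eigenvalue 1 is absent, we set $v,A,\nu,\lambda$ to zero. For stage $r$, put

$$E_r(y,y')=W^{-rt}B_t(W^{rt}y,W^{rt}y')-\bar B(y,y'),\qquad e_r=W^{-rt}b_t-\nu v .$$

By Lemma 9, the state $y_r=W^{-rt}u_{rt}/\sqrt n$ satisfies, while it remains bounded,

$$y_{r+1}=y_r+H\big(\bar B(y_r,y_r)-\nu v+E_r(y_r,y_r)-e_r\big)+O(H^2n^{o(1)}). \tag{8}$$

Given $W$, let $\omega$ be uniform on the unit sphere of $v^\perp$.

**Lemma 10.** *Fix $S$. W.h.p., for all $r\le n$ and $|s|\le S+1$,*

$$\|E_r\|\lesssim1,\qquad |E_r(v,v)|+|e_r|\lesssim n^{-a},\qquad \|E_r(v,\cdot)\|\le C\sqrt{\log n},\qquad \|E_r(e^{sA}\omega,\cdot)\|\lesssim n^{-a/2}.$$

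*Proof.* The first bound follows from Lemmas 7 and 9. The coefficients $E_{jkm}$ of $E_r$ vanish on triples of frequency zero. On all other triples they have modulus at most $C\sqrt{\log n}\,|d_t(\theta_j+\theta_k+\theta_m)|$.

Lemma 6(i) and (iii) give $\sum_{j\ne0}|d_t(\theta_j)|^2\lesssim n^{-2a}$. With Lemma 7, this proves the second bound.

For the third, fix $j$. By Lemma 6(ii), only $O(1)$ indices $k$ have $|\theta_j+\theta_k|\le n^{-1-a/2}$. By Lemma 6(i), the other indices contribute $o(1)$ to $\sum_k|d_t(\theta_j+\theta_k)|$. So $(E_{0jk})$ has absolute row and column sums at most $C\sqrt{\log n}$.

For the last bound, we first note that

$$\max_k\sum_{j,m}|E_{jkm}|\lesssim n^{1-a}.$$

For pairs with $m\ne\bar j$, this follows by summing Lemma 6(iv) over arcs, against the decay of $d_t$. Pairs with $m=\bar j$ occur only when $\theta_k\ne0$, and they contribute $\lesssim n|d_t(\theta_k)|\lesssim n^{1-a}$ by Lemma 6(iii).

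Let $E_{(j)}$ be the symmetric matrix $(E_{jkm})_{k,m}$. By (6), $\sum_{k'}|E_{jk'm}|\lesssim1$. Hence $\sum_jE_{(j)}E_{(j)}^*$ has absolute row sums, and so norm, $\lesssim n^{1-a}$.

W.h.p. all coordinates of $\omega$ are $\lesssim n^{-1/2}$, and $e^{(S+1)\|A\|}\lesssim1$. The law of $\omega$ is invariant under independent sign changes of the blocks. So (F3) applies to $\sum_je^{s\lambda_j}\omega_jE_{(j)}$, with $\varsigma^2\lesssim n^{-a}$. This gives the bound for fixed $r$ and $s$, with failure probability $n^{-10}$. Take a union bound over $r$ and over a grid of spacing $1/n$ in $s$. The first bound handles the values of $s$ between grid points. ∎

### C.3 The spectrum of $A$

Suppose that the eigenvalue 1 is present. Put $M(s)=|e^{sA}\omega|^2$ and $M_\infty(s)=e^{2\nu s+2s^2}$.

**Lemma 11.** *Fix $R$, and restrict to the event $|\nu|,|\lambda|\le R$. Then $M-M_\infty$ and each of its derivatives tend to zero in probability, uniformly on compact sets. Also, w.h.p., $|\langle\omega,A\omega\rangle-\nu|\lesssim n^{-1/2}$.*

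*Proof.* Given $W$, a quadratic form in $\omega$ with a matrix of norm $\lesssim1$ has variance $\lesssim1/n$. Since $\sum_j|v_j(i)|^2=1$, we have $\operatorname{tr}A=n\nu-\lambda$, which proves the last claim. For the first, it suffices to show that $n^{-1}\sum_je^{2s\lambda_j}-M_\infty(s)\to0$ for each fixed $s$. This is because pointwise convergence of Laplace transforms is locally uniform, with all derivatives.

Condition on $v$, assuming $\|v\|_\infty=o(1)$, and let $V=\operatorname{diag}(v)$. A rotation block with columns $o,o'$ has $\lambda_j=\frac n2(o^\top Vo+o'^\top Vo')$. These variables are exchangeable across blocks. The possible eigenvalue $-1$ contributes a negligible term.

The four columns of two blocks can be generated by Gram–Schmidt orthogonalization of standard Gaussian vectors $\xi_1,\dots,\xi_4$ against $v$. Then $\sqrt n\,o_k-\xi_k$ is a combination of the $\xi$'s with coefficients $O_{\mathbb P}(n^{-1/2})$, and of $v$ with coefficient $O_{\mathbb P}(1)$. Also $\xi_k^\top V\xi_m=O_{\mathbb P}(1)$, while $v^\top V\xi_k$ and $v^\top Vv$ are $o_{\mathbb P}(1)$. Therefore

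$$n\,o_k^\top Vo_k=\xi_k^\top V\xi_k+o_{\mathbb P}(1).$$

By Lindeberg's theorem, the values of $\lambda_j-\nu$ for two distinct blocks converge to independent standard Gaussians.

Their exponential moments are bounded. Indeed, let $\Pi$ project onto $v^\perp$. Applying Jensen's inequality to the radius of a Gaussian vector in $v^\perp$ gives

$$\mathbb E\,e^{s(n-1)o^\top Vo}\le\det(I-2s\,\Pi V\Pi)^{-1/2}.$$

The right side is bounded for each fixed $s$, since $\Pi V\Pi$ has operator norm $o(1)$, Frobenius norm at most 1, and trace $\nu-\lambda/n$. The first and second moments of $n^{-1}\sum_je^{2s\lambda_j}$ now give the claim. ∎

## D. Proofs of Theorem 2 and Theorem 4(a)

### D.1 Setup

For Theorem 2 we may assume $K\ge100$. Fix $R$ and restrict to $|\nu|,|\lambda|\le R$. By Lemma 7 this loses probability at most $16/R^2$, and we let $R$ grow slowly at the end. Constants below may depend on $R$, $K$ and $\delta$. Put

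$$f(s)=\tfrac12\big(M'(s)-M'(0)\big),\qquad Z(s)=\int_0^se^{\lambda(s-u)}\big((\nu+2u)M_\infty(u)-\nu\big)\,du .$$

By Laplace's method, $Z(s)/M_\infty(s)\to\frac12$ as $s\to\pm\infty$, uniformly for $|\nu|,|\lambda|\le R$. Choose $S\ge10$ such that, at $s=\pm S$ and for all such $\nu,\lambda$,

$$M_\infty\ge2K,\qquad \Big|\frac{Z}{Z+M_\infty}-\frac13\Big|\le\frac1{2K}. \tag{9}$$

Let $z_{\max}$ exceed by 1 all values of $\sqrt{Z(s)}$ with $|s|\le S+1$ and $|\nu|,|\lambda|\le R$.

Let $\kappa=2|A\omega|$. By Lemma 11, $\kappa=2\sqrt{1+\nu^2}+o(1)$. Also $f(0)=0$ and $f'(0)=\kappa^2/2$. On $[-S-1,S+1]$ we have $f'\ge c$ and $|f''|\le C$.

The vector $y_0=Wx/\sqrt n$ is uniform on the unit sphere and independent of $W$. Write

$$y_0=z_0v+\sqrt{1-z_0^2}\,\omega .$$

The coordinate $z_0$ is independent of $(W,\omega)$, has density at most $\sqrt n$, and w.h.p. satisfies $|z_0|\le n^{-1/2}\log n$. Fix $(W,\omega)$ for which the preceding lemmas hold, and consider $z_0$ in this range.

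Stage $r$ begins at depth $rt=rH\sqrt n/\varepsilon$. Thus depth $(1+o(1))\ell_*$ corresponds to

$$rH=(1+o(1))\frac{\log n}{2\kappa}. \tag{10}$$

### D.2 Reduction to two variables

Write $y_r=z_rv+w_r$ with $w_r\perp v$, and put $s_r=2H\sum_{k<r}z_k$. Call $r$ ***admissible*** if

$$rH\le\log n,\qquad 2H\sum_{k<r}|z_k|\le S+1,\qquad \max_{k\le r}|z_k|\le z_{\max}.$$

We claim that for admissible $r$,

$$|w_r-e^{s_rA}\omega|\lesssim n^{-a/2},\qquad z_{r+1}=z_r+H\big(f(s_r)+\lambda z_r^2+O(n^{-a/2+o(1)})\big). \tag{11}$$

Let $\chi_k=w_k-e^{s_kA}\omega$, and suppose inductively that $|\chi_k|\le n^{-a/3}$ for $k<r$. Then these $y_k$ are bounded by a constant. Expand $E_k(y_k,y_k)$ using $y_k=z_kv+e^{s_kA}\omega+\chi_k$. Lemma 10 gives

$$|E_k(y_k,y_k)|\le C\sqrt{\log n}\,|z_k||\chi_k|+n^{-a/2+o(1)}.$$

We also have

$$\bar B(y_k,y_k)=2z_kAw_k+\big(\langle w_k,Aw_k\rangle+\lambda z_k^2\big)v,$$

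$$e^{s_{k+1}A}\omega=(I+2Hz_kA)e^{s_kA}\omega+O(H^2n^{o(1)}).$$

So the component of (8) orthogonal to $v$ gives

$$|\chi_{k+1}|\le\big(1+CH\sqrt{\log n}\,|z_k|\big)|\chi_k|+Hn^{-a/2+o(1)}.$$

The product of the prefactors is at most $e^{C\sqrt{\log n}}\lesssim1$, and $|\chi_0|\le z_0^2$. Thus $|\chi_r|\lesssim n^{-a/2}$, which closes the induction. The $v$ component of (8), together with the last claim of Lemma 11, gives the second half of (11).

Now put $p_r=z_re^{-\lambda s_r/2}$. For admissible $r$, (11) becomes

$$p_{r+1}=p_r+He^{-\lambda s_r/2}\big(f(s_r)+O(n^{-a/2+o(1)})\big),\qquad s_{r+1}=s_r+2He^{\lambda s_r/2}p_r. \tag{12}$$

It follows that $p_r^2-\int_0^{s_r}e^{-\lambda u}f(u)\,du$ changes by at most $Hn^{-a/2+o(1)}$ per stage. It starts at $o(1)$, so Lemma 11 gives

$$z_r^2=Z(s_r)+o(1). \tag{13}$$

This holds at every admissible stage, and also at the next one if that stage meets the first two conditions of admissibility. So the bound by $z_{\max}$ is never the first condition to fail.

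### D.3 Leaving the saddle

Let $\eta=n^{-a/4}$, and let $r_0$ be the first stage with $\max(|z_r|,|s_r|)>\eta$. All stages $r\le r_0$ with $rH\le\log n$ are admissible, and they satisfy $|y_r-\omega|\lesssim\eta$.

For $r<r_0$ in this range, (11) shows that $\xi^\pm_r=z_r\pm\kappa s_r/2$ obey

$$\xi^\pm_{r+1}=(1\pm\kappa H)\xi_r^\pm+O(Hn^{-a/2+o(1)}).$$

Therefore $|\xi_r^-|\lesssim n^{-a/2}$ and $|\xi^+_r|\lesssim n^{-a/2}e^{\kappa rH}$. The second bound forces

$$r_0H\ge\Big(\frac a4-o(1)\Big)\frac{\log n}{\kappa}.$$

By (10) and the last claim of Lemma 9, $q_l=1+o(1)$ for all $l\le a\ell_*/3$. This proves Theorem 2(a). The bound on $\xi^-$ shows that $z_{r_0}$ and $s_{r_0}$ have the same sign and are both of order $\eta$, provided $r_0H\le\log n$.

To bound $r_0$ from above, fix $r$ with $rH\le\log n$. Take two initial values $z_0,\tilde z_0$ that both have $r_0>r$, and let $\Delta_k$ be the difference of their states. The Lipschitz bound in Lemma 9, together with Lemma 10, gives

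$$\Delta_{k+1}=(I+H\mathcal L)\Delta_k+O(H\eta\,n^{o(1)})|\Delta_k|,\qquad \mathcal L=2\bar B(\omega,\cdot)=2\big(A\omega\,v^\top+v\,(A\omega)^\top\big).$$

The matrix $\mathcal L$ is symmetric and has norm $\kappa$. Its top eigenvector is $e=(v+A\omega/|A\omega|)/\sqrt2$.

Since $rH\eta\,n^{o(1)}=o(1)$, iterating first gives $|\Delta_k|\le(1+o(1))(1+\kappa H)^k|\Delta_0|$. Projecting the recursion onto $e$ then gives

$$\langle e,\Delta_r\rangle=(1+\kappa H)^r\big(\langle e,\Delta_0\rangle+o(|\Delta_0|)\big)=(1+\kappa H)^r\big(2^{-1/2}+o(1)\big)(z_0-\tilde z_0).$$

But $|\Delta_r|\lesssim\eta$. So the values of $z_0$ with $r_0>r$ lie in an interval of length $\lesssim\eta(1+\kappa H)^{-r}$. The density of $z_0$ is at most $\sqrt n$, and hence w.h.p.

$$r_0H\le\Big(\frac12-\frac a4+o(1)\Big)\frac{\log n}\kappa. \tag{14}$$

### D.4 Growth to macroscopic size

Replacing $v$ by $-v$ if necessary, assume that $z_{r_0},s_{r_0}>0$. For $s\ge s_{r_0}$ we have $f(s)\ge cs\gg n^{-a/2+o(1)}$. So (12) shows that $p_r$ and $s_r$ increase from stage $r_0$ onward, while the stages remain admissible.

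In particular, $2H\sum_{k<r}|z_k|=s_r+o(1)$. Admissibility therefore persists until $s_r$ reaches $S$ or $rH$ exceeds $\log n$.

By (12), the quantity $p_r+\kappa s_r/2$ grows by a factor $1+(\kappa-o(1))H$ per stage while $s_r\le1/\log n$. After that it grows by a factor of at least $1+cH$. It starts at order $\eta$ and is bounded on admissible stages. So $s_r$ reaches $S$ after $rH$ has increased by at most

$$\Big(\frac a4+o(1)\Big)\frac{\log n}{\kappa}+O(\log\log n).$$

Together with (14), this puts us at or before the time (10), which is less than $\log n$.

At that stage $s_r=S+o(1)$. By (11) and (13),

$$|y_r|^2=Z(S)+M_\infty(S)+o(1),\qquad z_r^2=Z(S)+o(1).$$

At depth $l=rt$ we have $|y_r|^2=q_l$ and $z_r=\langle x_l,v\rangle/\sqrt n$. So (9) proves Theorem 2(b).

### D.5 Cosine similarities

The input $-x$ has initial data $(-z_0,-\omega)$, and the same analysis applies to it w.h.p. Mark its variables with primes. Stop at the first stage at which $|s|$ or $|s'|$ reaches $S$. By symmetry, suppose that $s=S+o(1)$ and $z>0$. By (11),

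$$\langle y,y'\rangle=zz'-M\big(\tfrac{s+s'}2\big)+o(1),\quad |y|^2=z^2+M(s)+o(1),\quad |y'|^2=z'^2+M(s')+o(1).$$

Suppose first that $s'\ge0$. Then $z'\ge-o(1)$, because $z'$ is $o(1)$ before its own escape stage and has the sign of $s'$ afterwards. By Cauchy–Schwarz and (9), the cosine similarity is at least

$$-\frac{\sqrt{M(s)}}{|y|}-o(1)\ge-\sqrt{\tfrac23+\tfrac1{100}}>-\tfrac56 .$$

Suppose instead that $s'<0$. Lemma 11 gives

$$\frac{M((s+s')/2)}{\sqrt{M(s)M(s')}}=e^{-(s-s')^2/2}+o(1).$$

So the cosine similarity is at least $-z/|y|-e^{-S^2/2}-o(1)>-\frac56$.

Finally, (3) gives $\mathcal C^l(-1)=-1+O(l/D)$, and here $l=o(D)$. This proves Theorem 2(c). ∎

### D.6 The other sign of the determinant

Without the eigenvalue 1 we have $\bar B=0$ and $y_0=\omega$. While $|y_r-\omega|\le n^{-a/4}$, equation (8) and Lemma 10 give $|y_{r+1}-y_r|\lesssim Hn^{-a/2}$.

By induction, $|y_r-\omega|\lesssim n^{-3a/10}$ whenever $rH\le n^{a/5}$. This covers all depths up to $n^{a/6}\sqrt{nD}$, and Lemma 9 handles the layers inside each stage. This proves Theorem 4(a). ∎

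## E. Proof of Theorem 4(b)

Almost surely, no sum of three eigenangles vanishes modulo $2\pi$. Constants may now depend on $n$ and $W$. We need only consider those $D$ for which $\mathrm{Err}(x,-x)\le1$, so both trajectories are bounded.

By (2), $Y_l=W^{-l}u_l$ satisfies

$$Y_{l+1}=Y_l+\varepsilon F_l(Y_l)+\varepsilon^2G_l(Y_l)+O(|\varepsilon|^3).$$

Here $F_l(y)=W^{-l}(W^ly\circ W^ly-\mathbf 1)$ is even, and $G_l$ is an odd cubic polynomial with bounded coefficients.

In the eigenbasis, each coefficient of $I_l=\sum_{k<l}F_k$ is a geometric sum with nonzero frequency. These coefficients are therefore bounded uniformly in $l$. Put $\xi_l=Y_l-\varepsilon I_l(Y_l)$. Taylor expansion gives

$$\xi_{l+1}=\xi_l+\varepsilon^2\tilde G_l(\xi_l)+O(|\varepsilon|^3),\qquad \tilde G_l=G_l-(\nabla I_{l+1})F_l .$$

The polynomial $\tilde G_l$ is odd, with uniformly bounded coefficients. For the inputs $x$ and $-x$, we thus have $\xi_0+\xi_0'=0$ and

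$$|\xi_{l+1}+\xi'_{l+1}|\le(1+C\varepsilon^2)|\xi_l+\xi'_l|+C|\varepsilon|^3 .$$

Since $\varepsilon^2D$ is bounded, $|x_D+x_D'|=O(|\varepsilon|)$. The two entries in the first row of $\Sigma_D$ therefore sum to $o(1)$. By (3), their predictions sum to $1-1/(2\zeta-1)+o(1)$. At least one entry is wrong by half of this amount, up to $o(1)$. ∎

## F. Proof of Theorem 5

Stop at the first depth at which the error exceeds 1. Average (4) over the coordinates of $u_l$ and $u_l'$, for each entry of $\Sigma_{l+1}$, and denote such averages by $\langle\cdot\rangle_l$. Let $\mathcal P$ be the polynomial map on $2\times2$ matrices defined entrywise by $\mathbb EP_2$ in (5).

The prediction changes at each layer by $\varepsilon^2(\mathcal P+o(1))$. The map $\mathcal P$ is Lipschitz on bounded sets, and $\varepsilon^2D$ is bounded. By Gronwall's inequality, it suffices to show that the following tend to zero in probability, up to the stopping depth:

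$$\max_l\Big|\varepsilon\sum_{k<l}\langle P_1\rangle_k\Big|,\qquad \varepsilon^2\sum_l\big|\langle P_2\rangle_l-\mathcal P(\Sigma_l)\big|,\qquad \sum_l\big\langle|\varepsilon|^3X^5+\varepsilon^4X^6\big\rangle_l . \tag{15}$$

**Part (a).** Apply Gram–Schmidt to $x_0,x_0',\dots,x_{D-1},x_{D-1}'$. When a vector depends linearly on the earlier ones, add a new direction by a fixed rule. This yields orthonormal vectors $e_1,\dots,e_{2D}$, where each $e_k$ is a function of $We_1,\dots,We_{k-1}$.

Given these earlier images, $We_k$ is uniform on the unit sphere of their orthogonal complement. So all $u_l$ and $u_l'$ with $l<D$ lie in a uniformly distributed subspace of dimension $2D$. We may realize it as the column space of an $n\times2D$ standard Gaussian matrix $G$, with rows $G_i$.

Al-Ghattas et al. (2025, Theorem 2.1) prove that, for each integer $p\ge2$,

$$\mathbb E\Big\|\frac1n\sum_iG_i^{\otimes p}-\mathbb E\,G_1^{\otimes p}\Big\|\le C_p\Big(\sqrt{\frac Dn}+\frac{D^{p/2}}n\Big).$$

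The case $p=1$ is immediate. Write $u_l=Gc_l$ and $u_l'=Gc_l'$. By the case $p=2$, the Gram matrix of $c_l$ and $c_l'$ is $\Sigma_l+o_{\mathbb P}(1)$. Since $n\gg D^2$, we obtain, uniformly in $l$,

$$\langle P_1\rangle_l=O_{\mathbb P}(\sqrt{D/n}),\qquad \langle P_2\rangle_l=\mathcal P(\Sigma_l)+o_{\mathbb P}(1),$$

$$\langle X^4\rangle_l=O_{\mathbb P}(1),\qquad \varepsilon^2\langle X^6\rangle_l=o_{\mathbb P}(1).$$

The first quantity in (15) is then $O_{\mathbb P}(D/\sqrt n)$, and the second is $o_{\mathbb P}(1)$. The third is $o_{\mathbb P}(1)$ because $|\varepsilon|\langle X^5\rangle_l\le(\langle X^4\rangle_l\,\varepsilon^2\langle X^6\rangle_l)^{1/2}$.

**Part (b).** Given the earlier layers, the $n\times2$ matrix $(u_l,u_l')$ has the law of $\sqrt n\,G(G^\top G)^{-1/2}\Sigma_l^{1/2}$, where $G$ is $n\times2$ standard Gaussian. Its entries have bounded moments, and its law is invariant under changing the signs of rows.

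Since $P_1$ is odd, $\langle P_1\rangle_l$ is a martingale difference with variance $O(1/n)$. By Doob's inequality, the first quantity in (15) is $O_{\mathbb P}(n^{-1/2})$. The second tends to zero in expectation by the law of large numbers, which holds in $L^1$ uniformly over bounded $\Sigma_l$. The third has expectation $O(|\varepsilon|^3D)=o(1)$. ∎
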